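# Convergence of an active-set L-BFGS algorithm for the matrix approximation problem without bounded iterates or bounded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Fan, Wang and Xue proposed an active-set L-BFGS algorithm for the dual of the problem of finding the nearest positive semidefinite matrix that satisfies linear equalities and inequalities. Assuming bounded iterates and uniformly bounded, uniformly positive definite matrices, they proved that accumulation points are KKT points. We require only a feasible problem and a growth condition on the matrices. Let $q=2^J$, where $J$ bounds the singularity degree of the dual recession cone, and let $\nu=1/(2q-1)$. If the largest eigenvalues of the matrices have a nondecreasing bound $\kappa_k\ge1$ with $\sum_k(k+1)^{\nu-1}\kappa_k^{-q\nu}=\infty$, then the whole primal sequence converges to the nearest matrix. A rate is obtained when the dual problem has a solution. For general scaling matrices with eigenvalues bounded below, the growth condition is necessary as well as sufficient, for every $J$. We also show that, for every memory length and every sufficiently small backtracking factor, the algorithm with its actual L-BFGS matrices can converge to a non-KKT point. A vanishing curvature test gives convergence on every feasible problem.

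**Keywords** Matrix approximation · Active set · L-BFGS · Singularity degree · Global convergence

**Mathematics Subject Classification** 65K05 · 90C22 · 90C53

## 1 Introduction

We study the matrix approximation problem
$$
\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ (i\in\mathcal E),\quad \langle A_i,X\rangle\ge b_i\ (i\in\mathcal I),\quad X\succeq0. \tag{1.1}
$$
Here $C$ and the $A_i$ lie in the space $\mathcal S^n$ of symmetric matrices with the Frobenius norm, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. A feasible problem has a unique solution $X^*$. We say that the Slater condition holds if some feasible matrix is positive definite.

Write $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, let $G_+$ be the projection of $G$ onto the positive semidefinite cone, and put $X(y)=(C+\mathcal A^*y)_+$. The dual problem is
$$
\min\ \phi(y):=\tfrac12\|X(y)\|^2-b^Ty-\tfrac12\|C\|^2\quad\text{s.t.}\quad y\in\Omega:=\{y: y_i\ge0,\ i\in\mathcal I\}. \tag{1.2}
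$$
The function $\phi$ is convex, and its gradient $\nabla\phi(y)=\mathcal AX(y)-b$ has a Lipschitz constant $L>0$.

The best known instance of (1.1) is the nearest correlation matrix problem (Higham 2002). The dual has been treated by BFGS (Malick 2004), projected gradients (Boyd and Xiao 2005) and smoothing Newton methods (Gao and Sun 2009). For large $m$, Shen et al. (2020) combined the subspace L-BFGS method of Ni and Yuan (1997) with a new active-set step and the nonmonotone search of Zhang and Hager (2004). Their Theorem 3.9 shows that accumulation points of the iterates $y^k$ are KKT points of (1.2), provided that

- **(A1)** the sequence $\{y^k\}$ is bounded;
- **(A2)** the reduced inverse Hessian approximations $H^k$ are uniformly bounded and uniformly positive definite.

Both assumptions are restrictive. Without the Slater condition the dual solution set can be empty or unbounded (Im et al. 2024). The usual proof of (A2) uses strong convexity (Liu and Nocedal 1989), which $\phi$ generally lacks. The complexity bounds of Ding et al. (2026) avoid strong convexity, but concern full-memory BFGS without constraints.

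Known techniques relax one assumption at a time. For convex functions, gradient and gradient-related methods can reach the infimum without bounded iterates (Kiwiel and Murty 1996; Wei et al. 1997). Unbounded matrices can be handled by Zoutendijk's argument (Nocedal and Wright 2006, Sect. 3.2) or by cautious updating (Li and Fukushima 2001). In particular, Mannel (2024) proves that the gradients of a cautious unconstrained L-BFGS method tend to zero, with no fixed bound on its matrices. However, a stationary sequence of a convex function need not be minimizing (Auslender and Crouzeix 1989). Results of this kind therefore do not show that $X(y^k)$ approaches $X^*$, and Sect. 4.1 exhibits a run whose residual tends to zero while $X(y^k)$ tends to a wrong matrix.

We relax both assumptions together. Suppose that (1.1) is feasible, and let $J$ bound the singularity degree defined in Sect. 3. One can always take $J=n-1$, and $J=0$ under the Slater condition. Let $\kappa_k\ge1$ be a nondecreasing bound for $\lambda_{\max}(H^k)$. Our main result, Theorem 3.5, gives $X(y^k)\to X^*$ whenever
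$$
\sum_{k=0}^\infty (k+1)^{\nu-1}\kappa_k^{-q\nu}=\infty,\qquad q=2^J,\quad \nu=\frac1{2q-1}. \tag{1.3}
$$
It also gives a rate if (1.2) has a solution.

Like the theorem of Shen et al., which it contains, this result applies to general scaling matrices with eigenvalues bounded below. In that class (1.3) cannot be weakened for any $J$ (Theorem 4.1). For the L-BFGS matrices themselves the lower bound is automatic, but the growth condition cannot simply be deleted: Theorem 4.2 gives a failure for every memory length and every sufficiently small backtracking factor. Unlike the examples of Dai (2002) and Asl and Overton (2021), it has a smooth convex objective.

Section 2 recalls the algorithm, Sect. 3 proves convergence, and Sect. 4 contains the two counterexamples. Section 5 concludes.

## 2 Active-set L-BFGS algorithm

The algorithm in this section is that of Shen et al. (2020). Put $\phi^k=\phi(y^k)$, $g^k=\nabla\phi(y^k)$ and $X^k=X(y^k)$. The KKT residual is
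$$
r_k=\|R^k\|,\qquad R^k=y^k-P_\Omega(y^k-g^k).
$$
Thus $R^k_i=g^k_i$ on $\mathcal E$ and $R_i^k=\min\{y_i^k,g_i^k\}$ on $\mathcal I$. In both cases $g_i^kR_i^k\ge(R_i^k)^2$.

### 2.1 L-BFGS procedure

Let $s^k=y^{k+1}-y^k$ and $w^k=g^{k+1}-g^k$. The method stores the latest $l\ge1$ pairs with $s^Tw>0$, or all such pairs if there are fewer. The matrix $\bar H^k$ is built from $(s^Tw/\|w\|^2)I$, computed with the newest pair, by applying
$$
H\leftarrow V^THV+\frac{ss^T}{s^Tw},\qquad V=I-\frac{ws^T}{s^Tw}, \tag{2.1}
$$
to the pairs from oldest to newest. If there is no pair, $\bar H^k=I$.

Convexity gives $\|w\|^2\le Ls^Tw$. Hence the inverse of the initial matrix is at most $LI$, and each update increases the inverse by at most $ww^T/s^Tw\preceq LI$. This yields the standard bound
$$
\bar H^k\succeq\min\{1,\ 1/((l+1)L)\}\,I. \tag{2.2}
$$

### 2.2 Active set and search direction

Fix $\epsilon\in(0,\frac13)$ and $\gamma\in(0,\frac12)$. Set $\epsilon^k=\min\{\epsilon,r_k\}$ and
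$$
\mathcal C_k=\{i\in\mathcal I:y_i^k\le\epsilon^k\},\qquad \mathcal F_k=\{1,\dots,m\}\setminus\mathcal C_k .
$$
Let $H^k$ be the principal submatrix of $\bar H^k$ indexed by $\mathcal F_k$. On $\mathcal F_k$, the safe step $d^{k1}$ and the fast step $d^{k2}$ both equal $-H^kg^k_{\mathcal F_k}$. For $i\in\mathcal C_k$,
$$
d_i^{k1}=-R_i^k,\qquad d_i^{k2}=\begin{cases}-y_i^k,&g_i^k\ge-\epsilon^k,\\-g_i^k,&g_i^k<-\epsilon^k.\end{cases}
$$
The search direction is $d^k=d^{k2}$ if $(g^k)^Td^{k2}\le\gamma(g^k)^Td^{k1}$, and $d^k=d^{k1}$ otherwise. In either case
$$
\pi_k:=-(g^k)^Td^k\ \ge\ \gamma\left(\|R^k_{\mathcal C_k}\|^2+(g^k_{\mathcal F_k})^TH^kg^k_{\mathcal F_k}\right). \tag{2.3}
$$

### 2.3 Algorithm

**Algorithm 1.** Choose $\sigma\in(0,\frac12)$, $t,\delta\in(0,1)$ and $y^0\in\Omega$. Set $Q^0=1$ and $\phi_p^0=\phi^0$. For $k=0,1,\dots$, while $r_k>0$:

1. Compute $d^k$.
2. Find the largest $\alpha_k\in\{1,t,t^2,\dots\}$ with $\phi(P_\Omega(y^k+\alpha_kd^k))\le\phi_p^k-\sigma\alpha_k\pi_k$.
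3. Set $y^{k+1}=P_\Omega(y^k+\alpha_kd^k)$, $Q^{k+1}=\delta Q^k+1$ and $\phi_p^{k+1}=(\delta Q^k\phi_p^k+\phi^{k+1})/Q^{k+1}$.

If $r_k=0$, then $y^k$ solves (1.2), so we consider infinite runs. We speak of *general matrices* when the $H^k$ are allowed to be arbitrary symmetric positive definite matrices.

*Remark 2.1* The algorithm is well defined, also with general matrices. By (2.3), $\pi_k>0$. If $\alpha\le1$ and $\alpha\|d^k\|\le\epsilon^k$, then $y^k+\alpha d^k\in\Omega$, and the value there is at most $\phi^k-\alpha\pi_k+\frac12L\alpha^2\|d^k\|^2$. Induction gives $\phi^{k+1}\le\phi_p^{k+1}\le\phi_p^k$ and
$$
\alpha_k\ge t\min\left\{1,\ \frac{\epsilon^k}{\|d^k\|},\ \frac{2(1-\sigma)\pi_k}{L\|d^k\|^2}\right\}. \tag{2.4}
$$
Since $Q^k\le1/(1-\delta)$, we also have
$$
\phi_p^k-\phi_p^{k+1}\ge(1-\delta)(\phi_p^k-\phi^{k+1})\ge(1-\delta)\sigma\alpha_k\pi_k. \tag{2.5}
$$

The next proposition is standard. We include a proof to show that it needs no constraint qualification.

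**Proposition 2.1** *If (1.1) is feasible, then $\inf_\Omega\phi=\phi^*:=-\frac12\|X^*-C\|^2$, and*
$$
\tfrac12\|X(y)-X^*\|^2\le\phi(y)-\phi^*\qquad(y\in\Omega). \tag{2.6}
$$

*Proof* For $y\in\Omega$ we have $b^Ty\le\langle\mathcal A^*y,X^*\rangle\le\langle X(y)-C,X^*\rangle$. Substitution in (1.2) gives (2.6).

Let $v^j$ minimize $\phi(v)+\|v\|^2/(2j)$ on $\Omega$. Comparison with $v=0$ and (2.6) show that $v^j/j\to0$ and that $X(v^j)$ is bounded. The vector $\nabla\phi(v^j)+v^j/j$ vanishes on $\mathcal E$, is nonnegative on $\mathcal I$, and is orthogonal to $v^j$. So all accumulation points of $X(v^j)$ are feasible, and
$$
\phi(v^j)=(v^j)^T\nabla\phi(v^j)-\tfrac12\|X(v^j)-C\|^2\le-\tfrac12\|X(v^j)-C\|^2 .
$$
Therefore $\limsup_j\phi(v^j)\le\phi^*$. □

## 3 Convergence analysis

The analysis uses the dual recession cone
$$
K=\{v\in P_0:\mathcal A^*v\preceq0\},\qquad P_0=\{v\in\Omega:b^Tv\ge0\}.
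$$
By monotonicity of eigenvalues, $\phi(z+v)\le\phi(z)$ for all $z$ and all $v\in K$. We measure the degeneracy of $K$ by facial reduction (Borwein and Wolkowicz 1981).

Consider a pair $(P,\mathcal M)$, where $P$ is a polyhedral cone, $\mathcal M$ is a linear map into a space of symmetric matrices, and $K=\{v\in P:\mathcal Mv\preceq0\}$. Call the pair *terminal* if $\mathcal Mv\prec0$ for some $v\in P$, or if $\mathcal M$ vanishes on $K$.

A *reduction step* uses a nonzero singular matrix $W\succeq0$ with $\langle W,\mathcal Mv\rangle\ge0$ on $P$. It replaces the pair by
$$
P'=\{v\in P:(\mathcal Mv)W=0\},\qquad \mathcal M'v=U^T(\mathcal Mv)U,
$$
where the columns of $U$ form an orthonormal basis of $\ker W$. The new pair describes the same cone, because $K\subset P'$ and $\mathcal Mv=U(\mathcal M'v)U^T$ on $P'$.

The *singularity degree* $\mathrm{sd}$ is the least number of steps leading from $(P_0,\mathcal A^*)$ to a terminal pair. It refers to $K$, not to the feasible set of (1.1).

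We write $A\lesssim B$ if $A\le cB$, where $c$ may depend on the problem, the parameters and the run, but not on the variables or indices in the inequality. We write $A\asymp B$ for a two-sided bound. The first lemma adapts the error bound of Sturm (2000) and its proof; see also Lourenço (2021).

**Lemma 3.1** *We have $\mathrm{sd}\le n-1$, and $\mathrm{sd}=0$ under the Slater condition. If $J\ge\mathrm{sd}$ and $q=2^J$, then for all $v\in\mathbb R^m$*
$$
\operatorname{dist}(v,K)\lesssim\|v\|^{1-1/q}\left(\operatorname{dist}(v,P_0)+\|(\mathcal A^*v)_+\|\right)^{1/q}. \tag{3.1}
$$

*Proof* If a pair is not terminal, separate $\mathcal M(P)$ from the open cone of negative definite matrices. This gives a nonzero $W\succeq0$ with $\langle W,\mathcal Mv\rangle\ge0$ on $P$. It is singular, since otherwise $\mathcal M$ would vanish on $K$. Each step lowers the matrix order, and a pair of order one is terminal. Hence $\mathrm{sd}\le n-1$.

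If $\hat X\succ0$ is feasible and $v\in K$, then $0\le b^Tv\le\langle\mathcal A^*v,\hat X\rangle\le0$. So $\mathcal A^*v=0$, and the initial pair is terminal.

By homogeneity it suffices to prove (3.1) for $\|v\|=1$. For a given pair, let $\varrho=\operatorname{dist}(v,P)+\|(\mathcal Mv)_+\|$, which is bounded. Let $\bar v$ be the projection of $v$ onto $P$. Then $\|(\mathcal M\bar v)_+\|\lesssim\varrho$.

For a terminal pair we claim that $\operatorname{dist}(v,K)\lesssim\varrho$. If $\mathcal Mv_0\preceq-I$ with $v_0\in P$, this holds because $\bar v+\|(\mathcal M\bar v)_+\|v_0\in K$. If $\mathcal M$ vanishes on $K$, the closed cone $\mathcal M(P)$ contains no nonzero negative semidefinite matrix. By compactness, $\|\mathcal M\bar v\|\lesssim\|(\mathcal M\bar v)_+\|$. We then apply to $K=P\cap\ker\mathcal M$ the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the violation of its constraints.

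For a reduction step, write $\mathcal M\bar v=N_+-N_-$ with $N_+=(\mathcal M\bar v)_+$ and $N_-\succeq0$. Then
$$
\|N_-W\|^2\le\|N_-\|\,\|W\|\,\langle W,N_-\rangle\lesssim\langle W,N_+\rangle\lesssim\varrho .
$$
Hence $\|(\mathcal M\bar v)W\|\lesssim\sqrt\varrho$, and Hoffman's bound gives $\operatorname{dist}(v,P')\lesssim\sqrt\varrho$. Also $\|(\mathcal M'v)_+\|\le\|(\mathcal Mv)_+\|$. So the residual of the new pair is $\lesssim\sqrt\varrho$. At most $J$ steps are needed, which proves (3.1). □

We work with general matrices under the following assumptions.

- **(B1)** Either (1.1) is feasible and $q=2^J$ for an integer $J\ge\mathrm{sd}$, or $\{y^k\}$ is bounded and $q=1$.
- **(B2)** $aI\preceq H^k\preceq\kappa_kI$, where $a>0$ and $1\le\kappa_0\le\kappa_1\le\cdots$.

By (2.2), every run with L-BFGS matrices satisfies (B2) for a suitable sequence $\kappa_k$. Put
$$
\nu=\frac1{2q-1},\qquad \tau_k=(1+\|y^k\|)^{1/q},\qquad S_N=\sum_{k=0}^{N-1}(k+1)^{\nu-1}\kappa_k^{-q\nu}.
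$$

The next lemma takes the place of (A1).

**Lemma 3.2** *Assume (B1). Then $\{\phi^k\}$ and $\{g^k\}$ are bounded, and for all $k$ and all $z\in\Omega$*
$$
\phi^k-\phi(z)\lesssim(1+\|z\|)\,r_k\,\tau_k^{q-1}. \tag{3.2}
$$

*Proof* Suppose that (1.1) is feasible. Then $\phi^*\le\phi^k\le\phi^0$, so $X^k$ is bounded by (2.6). It follows that $g^k$, $b^Ty^k$ and $\|(\mathcal A^*y^k)_+\|\le\|X^k\|+\|C\|$ are bounded. By Hoffman's bound, so is $\operatorname{dist}(y^k,P_0)$. Lemma 3.1 gives $\operatorname{dist}(y^k,K)\lesssim\tau_k^{q-1}$. In the other case of (B1), these bounds are immediate.

Let $v$ be the projection of $y^k$ onto $K$, and put $z'=z+v\in\Omega$. Since $y^k-R^k=P_\Omega(y^k-g^k)$, we have $(g^k-R^k)^T(y^k-R^k-z')\le0$. Using $\phi(z')\le\phi(z)$ and convexity,
$$
\phi^k-\phi(z)\le(g^k)^T(y^k-z')\le r_k\left(\|g^k\|+\|y^k-z'\|\right).
$$
Finally, $\|y^k-z'\|\le\|z\|+\operatorname{dist}(y^k,K)$. □

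To account for the nonmonotone search, set $\phi_p^{-1}=\phi_p^0$ and
$$
\Delta_k=\phi_p^{k-1}-\phi_p^{k+1},\qquad \hat r_k=r_k+(\phi_p^{k-1}-\phi^k)^{1/2}.
$$

**Lemma 3.3** *Assume (B1)–(B2). For all $k$ and all $z\in\Omega$,*
$$
\hat r_k^2\lesssim\kappa_k\Delta_k,\qquad
\hat r_k\|s^k\|\lesssim\sqrt{\kappa_k}\,\Delta_k,\qquad
\phi_p^{k-1}-\phi(z)\lesssim(1+\|z\|)\,\hat r_k\tau_k^{q-1}. \tag{3.3}
$$

*Proof* By (2.3) and (B2), $r_k^2\lesssim\pi_k$. For either step, $|d_i^k|\le r_k$ on $\mathcal C_k$. Moreover, $\|d^k_{\mathcal F_k}\|^2\le\kappa_k(g^k_{\mathcal F_k})^TH^kg^k_{\mathcal F_k}$. Therefore $\|d^k\|^2\lesssim\kappa_k\pi_k$.

Since $r_k\le\|g^k\|$ is bounded, $\epsilon^k\gtrsim r_k$. So (2.4) gives
$$
\alpha_k\pi_k\gtrsim\min\left\{\pi_k,\ \frac{r_k\pi_k}{\|d^k\|},\ \frac{\pi_k^2}{\|d^k\|^2}\right\}\gtrsim\frac{r_k^2}{\kappa_k}.
$$
From $\|s^k\|\le\alpha_k\|d^k\|$ and $\alpha_k\le1$ we obtain
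$$
r_k\|s^k\|\lesssim\sqrt{\kappa_k}\,\alpha_k\pi_k,\qquad \|s^k\|^2\lesssim\kappa_k\alpha_k\pi_k .
$$
By (2.5), both $\alpha_k\pi_k$ and $\phi_p^{k-1}-\phi^k$ are $\lesssim\Delta_k$. The first two inequalities follow. The third follows from (3.2), because the bounded nonnegative quantity $\phi_p^{k-1}-\phi^k$ is at most a constant times its square root. □

Large matrices can shorten the accepted steps, and they can also carry the iterates far away, where (3.2) is weak. The following estimate controls both effects.

**Lemma 3.4** *Assume (B1)–(B2). If $N\ge1$, $z\in\Omega$ and $\eta:=\phi_p^N-\phi(z)>0$, then*
$$
\eta\,S_N^{2q-1}\lesssim(1+\|z\|)^{2q}\left(1+\log\frac{\phi^0-\phi(z)}{\eta}\right)^{2q-2}. \tag{3.4}
$$

*Proof* Put $Z=1+\|z\|$ and $E_k=\phi_p^k-\phi(z)$, and let $\Lambda=1+\log(E_0/\eta)$. Concavity of $x^{1/q}$ gives $\tau_{k+1}-\tau_k\le\tau_k^{1-q}\|s^k\|$. For $k<N$, Lemma 3.3 therefore yields
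$$
\tau_{k+1}-\tau_k\lesssim Z\sqrt{\kappa_k}\,\frac{\Delta_k}{E_{k-1}},\qquad
1\lesssim Z^2\kappa_k\tau_k^{2q-2}\frac{\Delta_k}{E_{k-1}^2}. \tag{3.5}
$$

Group the iterations by the size of $\kappa_k$. For $j\ge0$ let
$$
\mathcal K_j=\{k<N:4^j\le\kappa_k<4^{j+1}\},\qquad
U_j=\sum_{k\in\mathcal K_j}\frac{\Delta_k}{E_{k-1}},\qquad
V_j=\sum_{k\in\mathcal K_j}\frac{\Delta_k}{E_{k-1}^2}.
$$
Since $\Delta_k=E_{k-1}-E_{k+1}$, telescoping gives
$$
\sum_jU_j\le\sum_{k<N}\log\frac{E_{k-1}}{E_{k+1}}\le2\Lambda,\qquad
\sum_jV_j\le\sum_{k<N}\left(\frac1{E_{k+1}}-\frac1{E_{k-1}}\right)\le\frac2\eta .
$$
Define $u_j=2^{-j}\left(1+\sum_{i\le j}2^iU_i\right)$. Then $\sum_ju_j=2+2\sum_iU_i\lesssim\Lambda$.

Because $\kappa_k$ is nondecreasing, every index preceding $k\in\mathcal K_j$ lies in some $\mathcal K_i$ with $i\le j$. The first inequality in (3.5) thus gives $\tau_k\lesssim Z2^ju_j$ on $\mathcal K_j$. Summing the second over $\mathcal K_j$, we get
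$$
|\mathcal K_j|\lesssim Z^{2q}\,4^{jq}\,u_j^{2q-2}\,V_j .
$$

Now $\sum_{k\in\mathcal K_j}(k+1)^{\nu-1}\le|\mathcal K_j|^\nu/\nu$ and $(2q-2)\nu=1-\nu$. By Hölder's inequality,
$$
S_N\lesssim\sum_j4^{-jq\nu}|\mathcal K_j|^\nu\lesssim Z^{2q\nu}\sum_ju_j^{1-\nu}V_j^\nu\lesssim Z^{2q\nu}\Lambda^{1-\nu}\eta^{-\nu}.
$$
Raising this to the power $1/\nu$ proves (3.4). □

We can now prove the main result.

**Theorem 3.5** *Let $\{y^k\}$ be generated by Algorithm 1, with L-BFGS or general matrices. Assume (B1), (B2) and $S_N\to\infty$. Then (1.1) is feasible, and the following hold.*

*(i) $\phi(y^k)\to\phi^*$, $r_k\to0$, and every accumulation point of $\{y^k\}$ is a KKT point of (1.2).*

*(ii) The whole sequence $\{X^k\}$ converges to $X^*$.*

*(iii) If (1.2) has a solution, then*
$$
\tfrac12\|X^N-X^*\|^2\le\phi(y^N)-\phi^*=O\!\left(\frac{(\log S_N)^{2q-2}}{S_N^{2q-1}}\right).
$$

*Proof* The sequence $\phi_p^N$ is nonincreasing and bounded below. If its limit exceeded $\phi(z)$ for some $z\in\Omega$, then (3.4) would bound $S_N$. Hence $\phi_p^N$ tends to $\inf_\Omega\phi$, which is finite, and so does $\phi^N$.

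Every accumulation point $y^*$ therefore minimizes $\phi$ on $\Omega$ and is a KKT point. The KKT conditions say in particular that $X(y^*)$ is feasible. So (1.1) is feasible in the second case of (B1) as well.

With $\alpha=1/\max\{1,L\}$ we have $y^k-\alpha R^k\in\Omega$ and $\phi^*\le\phi(y^k-\alpha R^k)\le\phi^k-\alpha r_k^2/2$. This completes (i), and (ii) follows from (2.6).

For (iii), take a dual solution as $z$. Either $\eta\le S_N^{1-2q}$, or the logarithm in (3.4) is $O(\log S_N)$. Both cases give the stated bound. □

*Remark 3.1* Taking $q=1$ and constant $\kappa_k$ recovers Theorem 3.9 of Shen et al. (2020), now with primal convergence and a dual gap $O(1/N)$. Under (A1) or the Slater condition, it suffices that $\sum_k1/\kappa_k=\infty$.

In general, $\kappa_k=O(k^\rho)$ with $0\le\rho<1/q$ is allowed, and (iii) then gives the gap $O(N^{\rho q-1}\log^{2q-2}N)$. For $\kappa_k\asymp k^{1/q}(\log k)^\rho$, condition (1.3) holds exactly when $\rho\le2-1/q$.

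The growth condition can be enforced without knowing $\mathrm{sd}$. We borrow from Mannel (2024) the idea of testing the stored pairs afresh at each iteration, but tie the threshold to $k$ rather than to the gradient.

**Corollary 3.6** *Fix $\vartheta>0$, and build $\bar H^k$ only from the stored pairs that satisfy $s^Tw\ge\vartheta\|s\|^2/\log(k+2)$. Then $X^k\to X^*$ and $r_k\to0$ for every feasible problem and every $y^0\in\Omega$. If (1.2) has a solution, then $\phi(y^N)-\phi^*=O(N^{-1}\log^cN)$ for a constant $c$.*

*Proof* Bound (2.2) still holds. For each pair used, $s^Tw/\|w\|^2\le\|s\|^2/s^Tw\lesssim\log(k+2)$. Together with $\|w\|^2\le Ls^Tw$, this gives $\|V\|^2\lesssim\log(k+2)$ in (2.1). Hence (B2) holds with $\kappa_k\asymp\log^{l+1}(k+2)$. Apply Theorem 3.5. □

## 4 Counterexamples

Auxiliary symbols in this section are local to each proof. Both proofs use one observation about the line search. If $\phi^i\ge\phi^{i+1}$ for $i<k$, then
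$$
\phi_p^k-\phi^k\le\sum_{i<k}\delta^{k-i}(\phi^i-\phi^{i+1}). \tag{4.1}
$$
Indeed, $\phi_p^{i+1}-\phi^{i+1}=(1-1/Q^{i+1})(\phi_p^i-\phi^{i+1})$ and $1-1/Q^{i+1}\le\delta$.

### 4.1 General matrices

**Theorem 4.1** *For every integer $J\ge0$ there is a feasible problem (1.1), with $\mathcal I=\emptyset$, $\mathrm{sd}\le J$ and a solvable dual, that has the following property. Let the parameters of Algorithm 1 be arbitrary, and let $\kappa_k\ge1$ be any nondecreasing sequence for which the series in (1.3) converges. Then there are a point $y^0$, a constant $c$ and general matrices $I\preceq H^k\preceq c\kappa_kI$ such that $\|X^k-X^*\|\ge1$ for all $k$.*

*For $J=0$ the problem satisfies the Slater condition. For $J\ge1$ the run has $r_k\to0$, and $X^k$ converges to a feasible matrix that is not optimal.*

*Proof* **Step 1: the problem.** Let $y=(x,z)\in\mathbb R^{J+1}\times\mathbb R^2$, $b=0$ and
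$$
C+\mathcal A^*y=(-Z(x))\oplus\operatorname{diag}(z_1,\ z_2,\ -1-z_1-z_2).
$$
For $J=0$ take $Z(x)=\operatorname{diag}(-x,x)$, so that $X=I$ is feasible. For $J\ge1$ take an arrow matrix modeled on the example of Sturm (2000), with indices $0,\dots,J$:
$$
Z_{00}=x_0,\qquad Z_{0j}=Z_{j0}=-x_j\ \ (1\le j\le J),\qquad Z_{jj}=x_{j+1}\ \ (1\le j<J).
$$
All other entries are zero. In both cases $X^*=0$, and $y=0$ solves the dual.

For $J\ge1$, a reduction step with $W=e_Je_J^T\oplus I_3$ imposes $x_J=0$ and $z=0$. Steps with $e_{J-1}e_{J-1}^T,\dots,e_1e_1^T$ then lead to order one. Hence $\mathrm{sd}\le J$.

Let $\psi(x)=\frac12\|(-Z(x))_+\|^2$. We construct curves $Y(\tau)$ and $p(\tau)$ such that, for $\mu>0$ and $1\le\tau\le\tau'\le2\tau$,
$$
\begin{gathered}
\psi(\mu Y(\tau))=\tfrac12\mu^2,\qquad \nabla\psi(\mu Y(\tau))=\mu p(\tau),\qquad \|p(\tau)\|\asymp\tau^{1-q},\\
\|Y(\tau)\|\lesssim\tau^q,\qquad \|Y'(\tau)\|\lesssim\tau^{q-1},\qquad 0\le1-p(\tau)^TY(\tau')\lesssim(\tau'-\tau)^2/\tau^2 .
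\end{gathered} \tag{4.2}
$$
For $J=0$ take $Y=p=1$. For $J\ge1$ put $v_0=1$, $v_j=2\tau^{2^{j-1}}$, $Y_{J+1}=0$ and
$$
Y_j=v_j(1+Y_{j+1})\quad(1\le j\le J),\qquad Y_0=\sum_{j=1}^Jv_jY_j-1 .
$$
The polynomial $Y_0$ has degree $q$, and $Y_j$ has degree $q-2^{j-1}$ for $1\le j\le J$.

With $Y=(Y_0,\dots,Y_J)$ we have $Z(Y)v=-v$. Deleting row and column $0$ leaves a positive semidefinite matrix, so by interlacing $-1$ is the only negative eigenvalue and is simple. Thus $(-Z(\mu Y))_+=\mu vv^T/\|v\|^2$. Since $2v_{j+1}=v_j^2$ for $1\le j<J$, the gradient formula holds with
$$
p=(-1,4\tau,0,\dots,0)^T/\|v\|^2,\qquad \|v\|^2\asymp\tau^q .
$$
Finally, $p(\tau)^TY(\tau')$ is a Rayleigh quotient of $-Z(Y(\tau'))$. It therefore attains its maximum $1$ at $\tau'=\tau$. Its second derivative in $\tau'$ is $O(\tau^{-2})$ on $[\tau,2\tau]$. This proves (4.2).

**Step 2: the iterates.** Choose $M\ge1$ with $\frac12(1-t)^2M>2+1/(1-\sqrt\delta)$. Put $\omega=\delta^{1/6}$ and
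$$
a_k=M^{-1/2}\max_{j\le k}\ \omega^{k-j}\max\{\kappa_j^{-1/2},(j+1)^{-1}\}.
$$
Then $\omega a_k\le a_{k+1}\le a_k\le M^{-1/2}$, $a_k^{-2}\le M\kappa_k$ and $\sum_k a_k=\infty$. Bounding the maxima in $a_k^{1+\nu}$ by sums, and using $2q\nu=1+\nu$, gives
$$
\Sigma:=\sum_k(k+1)^{\nu-1}a_k^{1+\nu}\le\frac1{1-\omega}\sum_j\left[(j+1)^{\nu-1}\kappa_j^{-q\nu}+(j+1)^{-2}\right]<\infty .
$$

For a large number $T_0\ge1$ define
$$
T_{k+1}=T_k+a_k,\qquad \tau_k=T_k^\nu,\qquad D_k=a_k^2T_k^{\nu-1}=a_k^2\tau_k^{2-2q}.
$$
Since $T_k\ge(k+1)a_k$, we have $\sum_kD_k\le\Sigma$ for every $T_0$. For large $T_0$,
$$
\sqrt\delta\,D_k\le D_{k+1}\le D_k\le1/M,\qquad \tau_{k+1}\le2\tau_k,\qquad \tau_{k+1}-\tau_k\le D_k/a_k . \tag{4.3}
$$
Monotonicity gives $(k+1)^\nu a_k^{1+\nu}\le\Sigma$. Hence $a_k\lesssim(k+1)^{-\nu/(1+\nu)}$ and $T_k\lesssim(k+1)^{1/(1+\nu)}$, so $a_k\tau_k$ is bounded.

Let $\mu_k=(1+2\sum_{i\ge k}D_i)^{1/2}$ and $y^k=(\mu_kY(\tau_k),z^k)$, where
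$$
z^k=(-\sqrt{MD_k},\,0)\ \text{ for even }k,\qquad z^k=(0,\,-\sqrt{MD_k})\ \text{ for odd }k .
$$
The $3\times3$ block is negative semidefinite at these points. Therefore
$$
\phi^k-\phi^{k+1}=D_k,\qquad g^k=(\mu_kp(\tau_k),0),\qquad \|X^k\|=\mu_k\ge1 .
$$
For $J\ge1$ we have $g^k\to0$ and $X^k\to e_Je_J^T\oplus0$, and this limit is feasible because $g^k=\mathcal AX^k-b$. It remains to realize $\{y^k\}$ as a run of the algorithm.

**Step 3: the matrices.** Put $\chi_k=-(g^k)^Ts^k$. Then
$$
\chi_k=D_k+\tfrac12(\mu_k-\mu_{k+1})^2+\mu_k\mu_{k+1}\left(1-p(\tau_k)^TY(\tau_{k+1})\right).
$$
Here $0\le\mu_k-\mu_{k+1}\le D_k\le1$. By (4.2) and (4.3), the last term is nonnegative and $O(D_k\tau_k^{-2q})$, with a constant independent of $T_0$. We fix $T_0$ so large that $D_k\le\chi_k\le2D_k$ for all $k$. Moreover,
$$
\|s^k\|\lesssim D_k\tau_k^q+\tau_k^{q-1}D_k/a_k+\sqrt{D_k}=(a_k\tau_k+2)\sqrt{D_k}\lesssim\sqrt{D_k}.
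$$

Define
$$
G_k=\frac{s^k(s^k)^T}{\chi_k}+\frac{\|s^k\|^2}{\chi_k}\left(I-\frac{g^k(g^k)^T}{\|g^k\|^2}\right),
$$
so that $G_kg^k=-s^k$. On the plane spanned by $g^k$ and $s^k$, this matrix has trace $2\|s^k\|^2/\chi_k$ and determinant $\|s^k\|^2/\|g^k\|^2$. Its other eigenvalues equal $\|s^k\|^2/\chi_k$. Consequently,
$$
\lambda_{\max}(G_k)\lesssim1,\qquad \lambda_{\min}(G_k)\ge\frac{\chi_k}{2\|g^k\|^2}\gtrsim a_k^2 .
$$
Let $\alpha_k$ be the largest number in $\{1,t,t^2,\dots\}$ not exceeding $\lambda_{\min}(G_k)$, and set $H^k=G_k/\alpha_k$. Then $I\preceq H^k\preceq c\kappa_kI$ and $d^k=s^k/\alpha_k$.

**Step 4: the line search.** The step $\alpha_k$ is accepted because $D_k\ge\chi_k/2\ge\sigma\chi_k$. Any earlier trial point is $y^k+\lambda s^k$ with $\lambda\ge1/t$. One of its $z$-coordinates equals $(\lambda-1)\sqrt{MD_k}$. By convexity of $\psi$,
$$
\phi(y^k+\lambda s^k)-\phi^k\ge\left(\tfrac12(1-t)^2M\lambda^2-2\lambda\right)D_k>\frac{D_k}{1-\sqrt\delta}\ge\phi_p^k-\phi^k .
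$$
The last inequality follows from (4.1) and (4.3). All earlier trials are thus rejected. □

### 4.2 L-BFGS matrices

The next example uses the matrices of Sect. 2.1 without change. They amplify a direction in which $\phi$ is locally constant, and backtracking always stops just before the curvature in that direction becomes visible.

**Theorem 4.2** *Fix $l\ge1$ and the parameters $\epsilon,\gamma,\sigma,\delta$. For every sufficiently small $t>0$ there are a problem (1.1) with $m=3$, $n=8$ and diagonal data, satisfying the Slater condition, and a point $y^0\in\Omega$ with the following property. Algorithm 1 with L-BFGS matrices has $(s^k)^Tw^k>0$ for all $k$, and $y^k$ converges to a point that is not a KKT point.*

*Proof* For $\xi>1$ put
$$
h=2\xi^2-\xi+\tfrac12,\quad c_1=\frac{\xi^2}{h},\quad c_2=\frac{\xi^2-\xi/2}{h},\quad \beta=c_1+c_2=1+\frac{\xi-1}{2h}.
$$
Fix $\xi$ so close to $1$ that $c_1>\frac12$, $\beta^2\delta<1$ and $\xi(\xi-1)(4\xi-1)/h<\frac12$. Fix also $1<\beta_-<\beta<\beta_+<\delta^{-1/2}$. Implied constants in this proof are independent of $k$ and $t$.

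**Step 1: a model sequence.** Write $y=(x,z,u)$, with $\mathcal E=\{1\}$ and $\mathcal I=\{2,3\}$. Let $e=(1,0,1)^T$, $u_0=1-1/\xi$, $y^0=(0,1,u_0)$ and
$$
\psi(y)=-x+\tfrac12h\,\theta(y)^2,\qquad \theta(y)=e^T(y-y^0).
$$
With $\theta_k=\theta(y^k)$, the gradient of $\psi$ is $g^k=(-1+h\theta_k,\,0,\,h\theta_k)$. Form $\bar H^k$ from these gradients, and define $y^{k+1}=y^k+\alpha_kd^k$ with
$$
d^0=(1,-1,-u_0),\qquad d^k=(-\bar H^k_{11}g_1^k,\ -\bar H^k_{21}g_1^k,\ -u_k)\quad(k\ge1).
$$
Write $p_k=d^k/e^Td^k=(\xi_k,-\zeta_k,1-\xi_k)$, so that $\xi_0=\zeta_0=\xi$. Let $m_k=\max_{i\le k}\zeta_i/\zeta_0$, and let $\alpha_k$ be the power of $t$ with
$$
t^2/m_k^2<\alpha_k\le t/m_k^2 . \tag{4.4}
$$

Every pair satisfies $w^i=h(e^Ts^i)e$. For $k\ge1$ and $j=\max\{k-l,0\}$, the recursion (2.1) and $e^Tp_i=1$ give
$$
h\bar H^k=\tfrac12(I-p_je^T)(I-ep_j^T)+\sum_{i=j}^{k-2}(p_i-p_{i+1})(p_i-p_{i+1})^T+p_{k-1}p_{k-1}^T .
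$$
In particular,
$$
\begin{aligned}
h\bar H^k_{11}&=\tfrac12-\xi_j+\xi_j^2+\xi_{k-1}^2+\sum_{i=j}^{k-2}(\xi_i-\xi_{i+1})^2,\\
-h\bar H^k_{21}&=(\xi_j-\tfrac12)\zeta_j+\xi_{k-1}\zeta_{k-1}+\sum_{i=j}^{k-2}(\xi_i-\xi_{i+1})(\zeta_i-\zeta_{i+1}),\\
\xi_k&=\left(1-\frac{u_k}{(1-h\theta_k)\bar H^k_{11}}\right)^{-1},\qquad \zeta_k=-\xi_k\frac{\bar H^k_{21}}{\bar H^k_{11}} .
\end{aligned} \tag{4.5}
$$

**Step 2: estimates.** We claim that, for a constant $c_0$, all small $t$ and all $k\ge1$,
$$
e^Td^k>0,\quad |\xi_k-\xi|\le c_0t,\quad \zeta_k\ge\tfrac12\zeta_{k-1},\quad \beta_-\min_{j\le i<k}\zeta_i\le\zeta_k\le\beta_+\max_{j\le i<k}\zeta_i . \tag{4.6}
$$

First note what (4.6) implies for as long as it holds. Consecutive ratios of the $\zeta_i$ lie in $[\frac12,2^l\beta_+]$. The minimum over the memory window is nondecreasing and gains a factor $\beta_-$ every $l$ steps. Therefore
$$
\zeta_i\asymp m_i,\qquad \beta_-^{(i-i')/l}m_{i'}\lesssim m_i\le\beta_+^{i-i'}m_{i'}\quad(i'\le i). \tag{4.7}
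$$
Also $\alpha_0=t$ and $m_1>1$. For $i\ge1$ this gives $\alpha_i\le\min\{t^2,t/m_i^2\}\le t^{3/2}/m_i$. So the sum of the step sizes is at most $2t$.

Now assume (4.6) at the indices $1,\dots,k-1$. Then $|u_k-u_0|\le2t$. For $i<k$ we have $0<e^Td^i=u_i/(\xi_i-1)\le1$, so $0\le\theta_k\le2t$. Thus $u_k/(1-h\theta_k)=u_0+O(t)$, with a constant independent of $c_0$.

By (4.5), $\xi_k$ is a smooth function of this quotient and of $\xi_j,\dots,\xi_{k-1}$. At $(u_0;\xi,\dots,\xi)$ it takes the value $\xi$. There the absolute values of its derivatives in the $\xi_i$ sum to $\xi(\xi-1)(4\xi-1)/h<\frac12$. Hence $|\xi_k-\xi|\le\frac12c_0t+c't$ with $c'$ independent of $c_0$. We take $c_0=2c'$ and then $t$ small.

It follows that $\bar H^k_{11}=1+O(t)$ and $e^Td^k=1/\xi+O(t)>0$. Since $\zeta_i\le2^l\zeta_{k-1}$ in the memory window, (4.5) gives
$$
\zeta_k=(c_1+O(t))\zeta_{k-1}+c_2\zeta_j .
$$
This proves (4.6). In particular, $(s^k)^Tw^k=h(e^Ts^k)^2>0$.

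Put $\ell_k=z_k-z_{k+1}\asymp\alpha_km_k$. The $\alpha_i$ are nonincreasing, so $\alpha_im_i\le\min\{\alpha_km_i,\,t/m_i\}$ for $i\ge k$. Split the sum over $i\ge k$ where $m_i$ passes $\sqrt{t/\alpha_k}$. By (4.7) both parts are dominated by geometric series. Hence $z_k$ decreases to a limit $z_\infty$, and with (4.4),
$$
z_k-z_\infty\lesssim\sqrt{t\alpha_k}\lesssim\ell_k/\sqrt t . \tag{4.8}
$$
Taking $k=1$ gives $z_\infty=1-t+O(t^{3/2})$. The other two coordinates converge because $\sum_k\alpha_k<\infty$. At the limit, the first component of the gradient is $-1+O(t)\ne0$.

**Step 3: the problem.** Let $b=he+(1,0,0)^T$. For a large $M$, let $C+\mathcal A^*y$ be diagonal with the eight entries
$$
\sqrt h\,(1+\theta(y)),\qquad M(z_\infty-z),\qquad \pm x-3,\qquad \pm z-3,\qquad \pm u-3 .
$$
Because of the last six entries, $\mathcal A$ maps the positive definite diagonal matrices onto $\mathbb R^3$. So the $A_i$ are linearly independent and the Slater condition holds. Up to an additive constant, $\phi=\psi$ near every $y^k$, and
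$$
\phi(y)\ge\psi(y)+\tfrac12M^2(z_\infty-z)_+^2\qquad\text{whenever }\theta(y)\ge0 . \tag{4.9}
$$

We verify that the model sequence is a run with $\epsilon^k=r_k\le1$. This suffices, since multiplying $C$, $b$ and $y^0$ by $\epsilon$ scales the run by $\epsilon$ and makes $\min\{\epsilon,r_k\}=r_k$.

At $k=0$ we have $r_0=1$ and $\mathcal C_0=\{2,3\}$. For $k\ge1$ we have $\theta_k\ge t/\xi$. Since $h/\xi\ge\frac32$,
$$
u_k<r_k=1-h\theta_k+O(t^2)\le1-\tfrac32t+O(t^2)<z_\infty<z_k .
$$
Hence $\mathcal C_k=\{3\}$. In all cases $g^k\ge0$ on $\mathcal C_k$, so $(g^k)^Td^{k2}\le(g^k)^Td^{k1}<0$. The fast step is therefore selected, and it is the direction of Step 1.

We have $\pi_k=1+O(t)$ and $\phi^k-\phi^{k+1}=\alpha_k\pi_k-\frac12h\alpha_k^2(e^Td^k)^2$. So the step $\alpha_k$ is accepted, and $0<\phi^k-\phi^{k+1}\le2\alpha_k$. From (4.1), (4.4), (4.7) and $\delta\beta_+^2<1$, we get $\phi_p^k-\phi^k\lesssim t/m_k^2$.

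Finally, consider an earlier trial step $\alpha\in[\alpha_k/t,1]$. Then $\alpha>t/m_k^2$, so $\phi_p^k-\phi^k\lesssim\alpha$. The projection can alter only the coordinate $z$, on which $\psi$ does not depend. By (4.8), the projected trial point satisfies
$$
z_\infty-z\ge\min\left\{z_\infty,\ \frac{\alpha\ell_k}{2\alpha_k}\right\}\gtrsim\min\{1,\alpha m_k\}\ge\sqrt{t\alpha}.
$$
By (4.9), its value is at least $\phi^k+(c''M^2t-2)\alpha$, where $c''>0$ does not depend on $k$, $\alpha$ or $M$. For large $M$ this exceeds $\phi_p^k$, so every such trial is rejected. □

## 5 Conclusion

On a feasible matrix approximation problem, the active-set L-BFGS algorithm converges to the nearest matrix under the growth condition (1.3). Bounded iterates, a constraint qualification and a dual solution are not needed. For general scaling matrices with eigenvalues bounded below, (1.3) is the exact condition on a nondecreasing upper bound at each singularity degree. The unmodified L-BFGS matrices can fail, and a vanishing curvature test prevents this on every feasible problem.

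Theorem 4.2 requires a small backtracking factor. We have not determined whether such a failure occurs for every $t\in(0,1)$, or whether (1.3) is also the exact threshold within the class of L-BFGS matrices.
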